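# NEAR-OPTIMAL RESERVE PRICE EXPERIMENTS IN SYMMETRIC FIRST-PRICE AUCTIONS WITH UNKNOWN SMOOTH PREFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller who tunes a reserve price usually knows neither what bidders value nor how they trade price against the chance of winning. We determine, up to logarithmic factors, how many experiments this uncertainty costs in symmetric first-price auctions. Private values have an arbitrary distribution on $[0,1]$. Bids obey an equilibrium first-order condition whose preference term is unknown and does not depend on the reserve. We assume known bounds on this term: its slope in the bid is negative and bounded away from zero and infinity, and its derivatives of orders $2,\dots,\beta$ are at most $\rho$ in size. Observing only whether the item sells and at what exact price, our sequential design finds an $\varepsilon$-optimal reserve in $\tilde O(\varepsilon^{-2}+\rho^{1/\beta}\varepsilon^{-2-1/\beta})$ auctions. Its online version has regret $\tilde O(\sqrt T+\rho^{1/(2\beta+1)}T^{(\beta+1)/(2\beta+1)})$. Black-box methods guarantee $\tilde O(\varepsilon^{-3})$ and $\tilde O(T^{2/3})$. We prove matching worst-case lower bounds whenever the allowed slopes include $[-3,-1/3]$. They hold even for a seller who knows the value distribution and has a finite model pool containing the truth.

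## 1 INTRODUCTION

Changing the reserve price of a first-price auction changes both who participates and what the participants bid. The second effect depends on preferences, such as risk attitudes, that the bid distribution in a single environment does not identify (Guerre et al., 2009). A seller therefore has reason to experiment, and each experiment is a real auction.

Anonymous (2027) address this problem by generating a pool of behavioral models with a language model and selecting experiments by information gain. Their methods outperform black-box baselines empirically, even when the pool is misspecified. Their stated goal is a design that minimizes the final revenue gap, but their theory concerns the ranking of experiments and does not bound that gap. Two questions remain. How many auctions are needed when behavior is unknown? How much can a model pool save?

We answer both for a nonparametric class of symmetric equilibrium behavior. The main observation is that the price curves produced by different reserves solve one common differential equation. The seller need not know this equation. Its solutions at a few reserves predict its solution at a nearby reserve, and the prediction reveals how much demand lies between them. Each such comparison uses only a small part of the price distribution, so its variance is small.

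We make three contributions. **(i) A Design Without a Pool:** For the class defined in Section 3, we prove the sample and regret bounds in the abstract, uniformly over value distributions (Theorem 1). Under unknown constant relative risk aversion and unknown probability weighting, within our slope bounds, the rates are $\tilde O(\varepsilon^{-2})$ and $\tilde O(\sqrt T)$. **(ii) Matching Lower Bounds:** When the allowed slopes include $[-3,-1/3]$, neither rate can be improved beyond logarithms over the class, even with a correct pool and a known value distribution (Theorem 2). **(iii) The Need for Many Reserves:** A design with $m\le c/\varepsilon$ distinct reserves needs $\Omega(1/(m\varepsilon^3))$ auctions in the worst case, even for bidders known to be risk neutral (Theorem 3).

## 2 Related Work

**Reserve Price Optimization** In second-price auctions, $\tilde O(\varepsilon^{-2})$ samples suffice (Jin et al., 2023), and $\tilde O(\sqrt T)$ regret is attainable from revenue alone (Cesa-Bianchi et al., 2015). Both results use truthful bids. For posted prices and more general censored rewards, the tight rates are $\varepsilon^{-3}$ and $T^{2/3}$ up to logarithms (Kleinberg and Leighton, 2003; Paes Leme et al., 2023; Zhang et al., 2024). These are the best earlier guarantees we know that cover our class.

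The closest algorithmic work is Feng et al. (2021), who find approximate stationary points of first-price revenue under an unknown response function. They split revenue into demand and bidding components and reduce variance by truncating high bids. We borrow both ideas and obtain global optimality without a demand model.

**Inference from First-Price Bids** Under risk neutrality, equilibrium conditions can be inverted to estimate values or counterfactual revenue (Guerre et al., 2000; Chawla et al., 2014; Cherapanamjeri et al., 2022). Unknown utility can be recovered under exclusion restrictions, such as variation in the number of bidders (Guerre et al., 2009; Zincenko, 2018). Grundl and Zhu (2019) bound revenue assuming overbidding. We vary only the reserve, allow atoms and gaps in the value distribution, and never estimate a utility function.

**Sequential Experimental Design** Our exponent $(\beta+1)/(2\beta+1)$ is that of bandits with $\beta$-smooth mean rewards (Liu et al., 2021). Those results do not apply here, because our revenue curves can be discontinuous. Our allocation of samples across scales follows the idea of multilevel Monte Carlo (Giles, 2008). The online version uses successive elimination (Even-Dar et al., 2006), and the lower bounds use standard change-of-measure arguments.

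## 3 Problem Formulation

**Agent Behavior Model** Let $X$ be uniform on $(0,1]$. We call it the *type* of the top bidder, whose value is $v(X)$ for an unknown nondecreasing $v:(0,1]\to[0,1]$. For a reserve $r\in[0,1]$, put $x_r=\Pr[v(X)<r]$. The item is unsold if $X\le x_r$. Otherwise it sells at price $B_r(X)$, where

$$xB_r'(x)=\psi(x,B_r(x)),\qquad B_r(x_r)=r. \tag{1}$$

The equation holds almost everywhere. If $x_r=0$, we take the limit of the solutions started from $r$ at types tending to $0$. We set $B_r(x)=r$ for all real $x\le x_r$.

Fix an integer $\beta\ge2$, a number $\kappa\ge1$, and $\rho\in[0,\kappa]$. The class $\mathcal M(\beta,\kappa,\rho)$ consists of all pairs $(v,\psi)$ such that $\psi$ is measurable, each $\psi(x,\cdot)$ is $C^\beta$ on $[0,v(x)]$, and

$$\psi(x,v(x))=0,\qquad -\kappa\le\partial_b\psi\le-1/\kappa,\qquad |\partial_b^k\psi|\le\rho\quad(2\le k\le\beta). \tag{2}$$

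No continuity in $x$ is required.

For example, let $n\ge2$ bidders with i.i.d. values maximize $w(\Pr[\text{win}])\,u(\text{value}-\text{bid})$, with $u(0)=0$. The symmetric first-order condition is (1) with

$$\psi(x,b)=\tfrac{n-1}{n}\,e_w\big(x^{(n-1)/n}\big)\,\lambda(v(x)-b),\qquad \lambda=u/u',\quad e_w(P)=Pw'(P)/w(P).$$

- Risk neutrality has $\kappa=2$ and $\rho=0$ for every $n$.
- Power utility has $\rho=0$ under any weighting whose elasticity $e_w$ is bounded away from zero and infinity.
- Exponential utility with a bounded coefficient of either sign, under the same weightings, satisfies (2) for every $\beta$ with suitable $\kappa$ and $\rho$.

The class does not cover asymmetric bidders, quantal response, or preferences that use the reserve as a reference point.

**Sequential Experiments** In each round the seller chooses a reserve based on the history. A fresh type is drawn, and she observes either no sale or the exact price. Bidders respond only to the current reserve. The seller knows $(\beta,\kappa,\rho)$ and nothing else about the model.

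**Experimental Design Problem** Expected revenue is

$$f(r)=W(r)-rx_r,\qquad W(r)=\int_0^1B_r(x)\,dx. \tag{3}$$

The gap of a reserve is $G(r)=\sup f-f(r)$. We study both the number of auctions needed to output $\hat r$ with $G(\hat r)\le\varepsilon$ and the regret $\mathbb E\sum_{t\le T}G(r_t)$.

Constants $c,C$ depend only on $\beta$ and $\kappa$. The notation $\tilde O$ also hides powers of logarithms, whose degree may depend on $\beta$.

## 4 Our Framework

### 4.1 MEASURING DEMAND THROUGH PRICES

Estimating $x_r$ separately at $1/\varepsilon$ reserves costs $\varepsilon^{-3}$ auctions. Suppose instead that we could predict the price $y$ paid under reserve $r$ by a type $\xi$ slightly above $x_r$. The fraction of auctions that sell at a price at most $y$ is then $\xi-x_r$. Estimating this small fraction to accuracy $\varepsilon$ takes only about $(\xi-x_r)/\varepsilon^2$ auctions.

The *Multiscale Alignment Strategy* (**MAS**) predicts $y$ from lower reserves that it has already processed. It moves from coarse to fine scales, and the small fractions at each scale sum to $\tilde O(1)$. The difficulty is to keep inherited errors from growing geometrically. We place $\xi$ far enough above $x_r$ that they grow by only a factor $1+O(1/L)$ at each of $L$ scales.

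### 4.2 THE MULTISCALE ALIGNMENT STRATEGY

The input is a nonempty set $\mathcal A\subseteq\{i2^{-L}:0\le i\le2^L\}$ with $L\ge1$, an accuracy $\varepsilon\in(0,1)$, and a failure probability $\delta$. For sufficiently large constants $C_0,C_1,C_2$, chosen in that order, set

$$A=C_1L,\quad \eta=\frac{\varepsilon}{C_2L^2},\quad E_0=\eta,\quad E_{\ell+1}=\Big(1+\frac{2C_0}{A}\Big)E_\ell+4\eta,\quad \Delta=AE_L.$$

Then $E_L\le14L\eta$ and $\Delta<1/4$. Let $\Lambda=C\log(2^L/(\varepsilon\delta))$ for a large $C$.

A *direct measurement* at $r$ runs $\lceil\Lambda/\eta^2\rceil$ auctions and estimates $x_r$ and $W(r)$ by sample means. For $W$, an unsold item is recorded as $r$.

**Stage 1: Blocks** Put $p_0=\Delta$ and $p_{k+1}=p_k+\min(p_k,1-p_k)/A$, stopping at the first $p_K\ge1-\Delta$. For each $p_k$, use binary search with direct measurements to cut $\mathcal A$ where $x_r$ crosses $p_k$. This gives a bottom piece, a top piece, and middle pieces between consecutive cuts.

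Let $p=p_k$ for the piece between cuts $k$ and $k+1$, and let $p=\Delta$ for the bottom piece. In each of these pieces, let $g$ be the largest reserve. Cut again where $W$ crosses $\hat W(g)-3p$, and discard the reserves to the left.

Assign the revenue estimate $0$ to the top piece and $\hat W(g)$ to the remainder of the bottom piece. The remainder of each middle piece is a *block*.

**Stage 2: Anchors** For a block $\mathcal B$, let $\mathcal B_\ell$ contain the leftmost point of $\mathcal B$ in each cell $[i2^{-\ell},(i+1)2^{-\ell})$ that meets it. Measure $\mathcal B_0$ directly. For $\ell=0,\dots,L-1$, write $d=2^{-\ell}$ and $E=E_\ell$. For each new point $r\in\mathcal B_{\ell+1}\setminus\mathcal B_\ell$, select these *anchors* from $\mathcal B_\ell$:

- $r_0$, the point in the cell of $r$, so that $r-d<r_0<r$;
- $r_1$, the largest point at most $r-Ad$;
- $r_{j+1}$, the largest point at most $r-2(r-r_j)$, for $1\le j\le\beta-2$;
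- $r_+$, the smallest point at least $r+Ad$.

Write $D_j=r-r_j$, $D=D_{\beta-1}$, $D_+=r_+-r$, and $\hat\mu=\hat x_{r_+}-\hat x_{r_{\beta-1}}+6E$. Measure $r$ directly unless all anchors exist and

$$\rho D^{\beta-1}(D+\hat\mu)\le9\kappa E. \tag{4}$$

**Stage 3: Alignment** If the anchors exist and (4) holds, run $\lceil\Lambda\hat\mu/\eta^2\rceil$ fresh auctions at each $s\in\{r,r_0,\dots,r_{\beta-1}\}$. Let $\hat H_s(y)$ be the fraction of the auctions at $s$ that sell at a price at most $y$. For the anchors, define

$$\hat B_s(x)=\min\{y\ge s:\hat H_s(y)\ge x-\hat x_s\}.$$

Start from $\hat x_r=\hat x_{r_0}$ and $U=\hat\mu$. Repeat the following pass $\lceil\log_4(1/\eta)\rceil$ times on the same data.

1. Set $\hat b_j=\hat B_{r_j}(\hat x_r-3U)$ for $0\le j<\beta$. Let $\alpha_j$ be the Lagrange weights satisfying $\sum_j\alpha_jP(\hat b_j)=P(r)$ for all polynomials $P$ of degree below $\beta$.
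2. Set $\hat S=\sum_j(\alpha_j-\mathbb I\{j=0\})\,\hat B_{r_j}(\hat x_{r_+}-3U)$.
3. Set $\xi=\hat x_{r_+}+5U$ and $y=\hat B_{r_0}(\xi)+\hat S$.
4. Update $\hat x_r\leftarrow\xi-\hat H_r(y)$ and $U\leftarrow E+2\eta+C_0U/A$.

Finally, repeat step 1 and set

$$\hat W(r)=\sum_j\alpha_j\Big[\hat W(r_j)+\int_0^{\hat x_r-3U}\big(r-\hat B_{r_j}(x)\big)\,dx\Big]. \tag{5}$$

Every point of the block receives the estimate $\hat f(r)=\hat W(r)-r\hat x_r$. If a step is undefined or the budget below is exceeded, **MAS** stops with an arbitrary output.

### 4.3 GUARANTEES

The proofs of the next two results are in Appendix A.

**Proposition 1.** *For every model in $\mathcal M(\beta,\kappa,\rho)$, **MAS** uses only reserves in $\mathcal A$ and runs*

$$\tilde O\big(\varepsilon^{-2}+\rho^{1/\beta}\varepsilon^{-2-1/\beta}+|\mathcal A|/\varepsilon\big)$$

*auctions, where the hidden logarithms are in $2^L/(\varepsilon\delta)$. With probability at least $1-\delta$, it discards no maximizer of $f$ on $\mathcal A$, and $|\hat f(r)-f(r)|\le\varepsilon$ for every retained $r$.*

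**Theorem 1.** *The following guarantees hold uniformly over $\mathcal M(\beta,\kappa,\rho)$.*

*(a) There is a strategy that runs $\tilde O(\varepsilon^{-2}+\rho^{1/\beta}\varepsilon^{-2-1/\beta})$ auctions and outputs $\hat r$ with $G(\hat r)\le\varepsilon$ with probability at least $1-\delta$.*

*(b) For every horizon $T$, there is a strategy with regret $\tilde O(\sqrt T+\rho^{1/(2\beta+1)}T^{(\beta+1)/(2\beta+1)})$.*

The sample bound is $\tilde O(\varepsilon^{-2})$ whenever $\rho\le\varepsilon$. For the exponential utilities of Section 3, it is $\tilde O(\varepsilon^{-2-\gamma})$ for every fixed $\gamma>0$.

## 5 LOWER BOUNDS

Both lower bounds allow the seller to see all bids. In both, $\varepsilon$ is below a sufficiently small constant, and *success* means $G(\hat r)\le\varepsilon$ with probability at least $2/3$. The proofs are in Appendix B.

**Theorem 2.** *Let $\kappa\ge3$. There is a finite pool of two-bidder equilibrium models in $\mathcal M(\beta,\kappa,\rho)$, all with the same value distribution, such that success on every member requires a budget of at least*

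$$c\big(\varepsilon^{-2}+\rho^{1/\beta}\varepsilon^{-2-1/\beta}\big).$$

*Moreover, every strategy has regret at least $c(\sqrt T+\rho^{1/(2\beta+1)}T^{(\beta+1)/(2\beta+1)})$ on some model in the class.*

Thus the smoothness of preferences alone determines the minimax exponent. A particular pool may still help a great deal, but containing the truth does not guarantee that it will.

**Theorem 3.** *Suppose two bidders are known to be risk neutral, with i.i.d. values from an unknown distribution on $[0,1]$. An adaptive strategy that uses at most $m\le c/\varepsilon$ distinct reserves and succeeds for every distribution needs a budget of at least $c/(m\varepsilon^3)$.*

In particular, data from a single reserve cannot beat $\varepsilon^{-3}$ in the worst case, even with the correct behavioral model.

## 6 Conclusion

Within our class of symmetric first-price auctions, a seller who varies the reserve can learn nearly as fast without a behavioral pool as she could with a worst-case correct one. The results concern rates. Their constants and logarithms are large, so they say little about budgets of a few auctions, and the method relies on exact prices. We leave open whether expected utility of finite smoothness is easier than the full class, and whether alignment extends to asymmetric or pay-per-bid auctions.

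## REFERENCES

Anonymous. Mechanism parameter optimization under behavioral uncertainty via sequential experimental design. Under review at *ICLR*, 2027.

N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Regret minimization for reserve prices in second-price auctions. *IEEE Transactions on Information Theory*, 2015.

S. Chawla, J. Hartline, and D. Nekipelov. Mechanism design for data science. *EC*, 2014.

Y. Cherapanamjeri, C. Daskalakis, A. Ilyas, and M. Zampetakis. Estimation of standard auction models. arXiv:2205.02060, 2022.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

Z. Feng, S. Lahaie, J. Schneider, and J. Ye. Reserve price optimization for first price auctions. *ICML*, 2021. arXiv:2006.06519.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

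S. Grundl and Y. Zhu. Robust inference in first-price auctions: Experimental findings as identifying restrictions. FEDS 2019-006, 2019.

E. Guerre, I. Perrigne, and Q. Vuong. Optimal nonparametric estimation of first-price auctions. *Econometrica*, 2000.

E. Guerre, I. Perrigne, and Q. Vuong. Nonparametric identification of risk aversion in first-price auctions under exclusion restrictions. *Econometrica*, 2009.

Y. Jin, P. Lu, and T. Xiao. Learning reserve prices in second-price auctions. *ITCS*, 2023.

R. Kleinberg and T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.

Y. Liu, Y. Wang, and A. Singh. Smooth bandit optimization: Generalization to Hölder space. *AISTATS*, 2021.

R. Paes Leme, B. Sivan, Y. Teng, and P. Worah. Pricing query complexity of revenue maximization. *SODA*, 2023.

J. Zhang, T. Lin, W. Zheng, Z. Feng, Y. Teng, and X. Deng. Learning thresholds with latent values and censored feedback. *ICLR*, 2024.

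F. Zincenko. Nonparametric estimation of first-price auctions with risk-averse bidders. *Journal of Econometrics*, 2018.

## A Analysis of MAS

In Lemmas 1 to 4, constants do not depend on $A$, provided $A$ exceeds a constant.

### A.1 The Bidding Flow

Extend $\psi$ by zero for $b\ge v(x)$. It is then nonnegative, nonincreasing and $\kappa$-Lipschitz in $b$, and each $B_r$ solves the extended equation on $(0,1]$. The distance between two solutions never increases. Between types $x_0$ and $x$, it retains at least a fraction $(x_0/x)^\kappa$ of its size. For $s<s'$ this gives

$$0\le B_{s'}-B_s\le s'-s,\qquad B_{s'}(x)-B_s(x)\ge(s'-s)(x_s/x)^\kappa\quad(x\ge x_s>0). \tag{6}$$

Also $B_s$ is nondecreasing, and $B_s(x)\le v(x)$ for $x>x_s$. By (6), $W$ is nondecreasing and 1-Lipschitz. Since $rx_r$ is nondecreasing,

$$f(s)\ge f(s')-(s'-s)\qquad(s<s'). \tag{7}$$

Fix $r$ with $x_r>0$. For $b\in[0,r]$ and $x\ge x_r$, let $\Phi_x(b)$ be the solution at $x$ started from $b$ at $x_r$. These solutions stay at or below $v$, so $\Phi_x$ is $C^\beta$. Put $J(x)=\max_b\Phi_x'(b)\le1$.

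**Lemma 1.** *On $[0,r]$, we have $\Phi_x'\ge cJ(x)$ and $|\Phi_x^{(\beta)}|\le C\rho J(x)\min\{1,\log(x/x_r)\}$.*

*Proof.* The variational equation gives

$$\log\Phi_x'(b)=\int_{x_r}^x\partial_b\psi(t,\Phi_t(b))\,\frac{dt}{t},$$

so $\Phi_t'\le(x_r/t)^{1/\kappa}$.

Let $2\le k\le\beta$, and suppose $|\Phi_t^{(i)}|\le C\Phi_t'$ for $1\le i<k$. Differentiate the integrand $k-1$ times. Each term is some $\partial_b^j\psi$ with $2\le j\le k$, multiplied by a nonempty product of derivatives of $\Phi_t$ of order below $k$. Hence

$$|(\log\Phi_x')^{(k-1)}|\le C\rho\int_{x_r}^x(x_r/t)^{1/\kappa}\frac{dt}{t}\le C\rho\min\{1,\log(x/x_r)\}.$$

The ratio $\Phi_x^{(k)}/\Phi_x'$ is a polynomial without constant term in the first $k-1$ derivatives of $\log\Phi_x'$. Since $\rho\le\kappa$, it obeys the same bound. This completes the induction and proves the second claim. The case $k=2$ shows that $\log\Phi_x'$ varies by at most $C$, which proves the first. ∎

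### A.2 Sampling and Blocks

Call a direct measurement *good* if both errors are at most $\eta$. Call a Stage 3 batch at $s$ *good* if, for every $0\le m\le\min(12\hat\mu,1-x_s)$, the fraction of its types in $(x_s,x_s+m]$ differs from $m$ by less than $\eta$.

Hoeffding's inequality controls direct measurements. For a Stage 3 batch, apply Bernstein's inequality on a grid of spacing $\eta/4$ and use monotonicity between grid points. This needs $\hat\mu\ge\eta$, which holds as long as all earlier batches are good, by the induction below. Conditionally on such a past, each batch fails with probability $O(\eta^{-1}e^{-c\Lambda})$.

The number of batches is polynomial in $2^L/\varepsilon$. All are therefore good with probability at least $1-\delta$, and we work on this event.

Suppose $|\hat x_s-x_s|\le E$, and put $m=x-\hat x_s$. At least a fraction $m$ of the types lie in $(x_s,x_s+m+\eta]$. If $m>0$, less than a fraction $m$ lie in $(x_s,x_s+m-\eta]$. Because $B_s$ is monotone,

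$$B_s(x-E-\eta)\le\hat B_s(x)\le B_s(x+E+\eta), \tag{8}$$

provided $x+E+\eta\le\min(x_s+12\hat\mu,1)$.

A binary search on a nondecreasing quantity with threshold $\tau$ returns a cut with values at most $\tau+\eta$ on its left and at least $\tau-\eta$ on its right. The pieces in Stage 1 cover $\mathcal A$, and any overlap between them is harmless. A discarded reserve $s$ satisfies

$$f(s)\le W(s)\le W(g)-3p+2\eta<W(g)-x_g\le f(g),$$

so it is not a maximizer. On the rest of the piece, $W$ varies by at most $4p$. The estimates on the bottom and top pieces thus have error $O(\Delta)$.

Now fix a block and put $\omega=\min(p,1-p)/A\ge E_L$. Every $s$ in the block has $x_s\in[p-\eta,p+\omega+\eta]$. For $s<s'$ in the block, (2) and (6) imply that almost everywhere

$$B_s'(x)\le C(s'-s)/p\quad\text{for }x<x_{s'}, \tag{9}$$

$$B_s'(x)\ge c(s'-s)/p\quad\text{for }x_{s'}<x\le\min(2p,1). \tag{10}$$

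For (9), the slope is zero below $x_s$, and $v-B_s\le s'-s$ between $x_s$ and $x_{s'}$. For (10), use $v-B_s\ge B_{s'}-B_s$.

### A.3 Alignment

We prove by induction that $|\hat x_s-x_s|\le E_\ell$ on $\mathcal B_\ell$. Direct measurements satisfy this bound. Consider a point $r$ handled by Stage 3, and put $\mu=x_{r_+}-x_{r_{\beta-1}}$. The induction hypothesis gives

$$\mu+4E\le\hat\mu\le\mu+8E\le11\omega. \tag{11}$$

We maintain the invariant

$$|\hat x_r-x_r|\le U,\qquad E\le U\le\hat\mu, \tag{12}$$

which holds initially. Every type used below is at most $x_{r_+}+10U$. For large $A$, this is at most $\min(2p,1)$ and lies within the range controlled by good batches. Thus (8) to (10) apply throughout.

**Lemma 2.** *Under (12), we have $|\alpha_0-1|\le C/A$ and $|\alpha_j|\le CD_0/D_j\le C/A$ for $j\ge1$. For every $x\in[x_r,1]$,*

$$\Big|B_r(x)-\sum_j\alpha_jB_{r_j}(x)\Big|\le CJ(x)D_0\Big(\frac Up+\rho D^{\beta-1}\min\{1,\log(x/x_r)\}\Big). \tag{13}$$

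*Proof.* Put $b_j=B_{r_j}(x_r)$. By (8), $\hat b_j$ lies between $B_{r_j}(x_r-6U)$ and $b_j$. By (9),

$$|\hat b_j-b_j|\le CD_jU/p.$$

Since $x_{r_j}/x_r\ge1-C/A$, inequality (6) shows that $z_j=r-\hat b_j$ lies in $[0.9D_j,D_j]$. Hence $z_1/z_0\ge0.9A$, and $z_{j+1}/z_j\ge1.8$ for $j\ge1$. The weights are

$$\alpha_j=\prod_{i\ne j}\frac{z_i}{z_i-z_j}.$$

Every factor has magnitude at most $3$. For $j\ge1$, the factor with $i=0$ is $O(D_0/D_j)$. For $j=0$, every factor is $1+O(1/A)$. This proves the weight bounds, and hence $\sum_j|\alpha_j|D_j\le CD_0$.

We have $B_r(x)=\Phi_x(r)$ and $B_{r_j}(x)=\Phi_x(b_j)$. The Lagrange remainder formula gives

$$\Big|\Phi_x(r)-\sum_j\alpha_j\Phi_x(\hat b_j)\Big|\le D_0D^{\beta-1}\max|\Phi_x^{(\beta)}|.$$

Replacing each $\hat b_j$ by $b_j$ changes the sum by at most $CJ(x)D_0U/p$. Lemma 1 now yields (13). ∎

**Lemma 3.** *Under (12), one pass produces $|\hat x_r-x_r|\le E+2\eta+C_0U/A$.*

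*Proof.* Let $S=B_r-B_{r_0}$. We first show that

$$|\hat S-S(x)|\le\frac{CD_+U}{Ap}\qquad\text{for }x\in[x_{r_+},x_{r_+}+10U]. \tag{14}$$

There are three errors, and we use $D_0\le D_+/A$ to bound each.

- *Extrapolation.* We have $\log(x_{r_+}/x_r)\le2\mu/p$. By (4) and (13), $S(x_{r_+})$ differs from $\sum_j(\alpha_j-\mathbb I\{j=0\})B_{r_j}(x_{r_+})$ by at most $CD_0U/p$.
- *Evaluation.* By (8), $\hat B_{r_j}(\hat x_{r_+}-3U)$ lies between $B_{r_j}(x_{r_+}-6U)$ and $B_{r_j}(x_{r_+})$. By (9), its error is at most $C(D_j+D_+)U/p$. The weight bounds make the total at most $C(D_0+D_+/A)U/p$.
- *Drift.* By (6) and the Lipschitz bound on $\psi$, $|S'(x)|\le\kappa D_0/x$. So $S$ changes by at most $CD_0U/p$ on the interval.

This proves (14).

Put $\xi_\pm=\xi\pm(E+\eta)$. Both points lie in $[x_{r_+}+2U,x_{r_+}+8U]$. By (8) and (14),

$$B_r(\xi_-)-\frac{CD_+U}{Ap}\le y\le B_r(\xi_+)+\frac{CD_+U}{Ap}.$$

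By (10), the slope of $B_r$ on the interval in (14) is at least $cD_+/p$. Choose $C_0$ large and then $A\ge4C_0$. With $\nu=C_0U/A\le U$, we obtain

$$B_r(\xi_--\nu)<y<B_r(\xi_++\nu).$$

Thus $\hat H_r(y)$ counts every sampled type in $(x_r,\xi_--\nu]$ and none outside $(x_r,\xi_++\nu]$. The batch is good, so $|\hat H_r(y)-(\xi-x_r)|\le E+2\eta+\nu$. ∎

The updated $U$ lies between $E$ and $3E+\hat\mu/4\le\hat\mu$, so (12) persists. The update contracts by a factor $C_0/A\le1/4$. After the last pass,

$$U\le\frac{E+2\eta}{1-C_0/A}+\eta\le E_{\ell+1}.$$

This completes the induction.

### A.4 Revenue Estimates

**Lemma 4.** *If the anchor estimates $\hat W(r_j)$ have error at most $F$, then (5) has error at most $(1+C/A)F+CE_L$.*

*Proof.* Since $\sum_j\alpha_j=1$,

$$W(r)=\sum_j\alpha_j\Big[W(r_j)+\int_0^{x_r}(r-B_{r_j})\Big]+\int_{x_r}^1\Big(B_r-\sum_j\alpha_jB_{r_j}\Big).$$

The errors in $\hat W(r_j)$ contribute at most $F\sum_j|\alpha_j|\le(1+C/A)F$.

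On $(-\infty,x_r]$ we have $0\le r-B_{r_j}\le D_j$. By (8), each integrand in (5) lies between the shifts of this function by $\pm2U$, and the shifted arguments stay at or below $x_r$. The upper limit in (5) is within $4U$ of $x_r$. Each integral therefore has error at most $CD_jU$, and their weighted sum has error at most $CU$.

For the last term, (6) and Lemma 1 give

$$4p\ge W(r)-W(r_0)\ge\int_{x_r}^1\big(\Phi_x(r)-\Phi_x(b_0)\big)\,dx\ge cD_0\int_{x_r}^1J.$$

Integrating (13), and using also $D_0\int J\le D$, bounds this term by $C(U+\rho D^\beta)$. By (4), that is at most $CE_L$. ∎

Since $A=C_1L$, after $L$ levels every $\hat W$ has error $O(LE_L)$. All revenue errors are therefore $O(LE_L+\Delta)=O(L^2\eta)$, which is at most $\varepsilon$ for large $C_2$.

### A.5 Proof of Proposition 1

It remains to count auctions. Fix a block and a level, and call the points of $\mathcal B_\ell$ *old*. The *overlap* of a family of intervals is the largest number that contain a common point.

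**Lemma 5.** *The intervals $[r_{\beta-1},r_+]$ have overlap at most $Q=CAL^{\beta-2}$, and at most $Q$ new points lack an anchor.*

*Proof.* Each cell of length $d$ contains at most one new point.

*Right anchors.* Suppose $z\in[r,r_+]$, and let $z^-$ be the largest old point below $z$. Then $r_0\le z^-<r+Ad$, so $r\in(z^--Ad,z^-+d)$. There are $O(A)$ such new points. The same argument, applied to the largest old point, bounds the number that lack $r_+$.

*Left anchors.* Put $t_1=Ad$ and $t_{j+1}=2D_j$. Whenever they are defined, let $I_j^0=[r-t_j,r]$ and $I_j=[r_j,r]$. The intervals $I_1^0$ have overlap $O(A)$.

If $z\in I_j\setminus I_j^0$, then the smallest old point above $z$ lies in $I_j^0$. Passing from $I_j^0$ to $I_j$ therefore at most doubles the overlap.

Next consider intervals $I_j$ with length in $[s,2s)$ for which $I_{j+1}^0$ contains $z$. They lie in $[z-2s,z+4s]$, so their number is at most six times the overlap of the $I_j$. There are at most $L+1$ dyadic length classes. By induction, $I_j^0$ and $I_j$ have overlap $O(AL^{j-1})$.

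Finally, if $r_j$ is the first missing left anchor, then $I_j^0$ contains $\min\mathcal B$. The overlap bound counts these points too. ∎

The quantity $\mu$ is the probability that the top value lies in $[r_{\beta-1},r_+)$. Lemma 5 therefore gives $\sum_r\mu\le Q$ and $\sum_rD\le Q$. By (11), Stage 3 costs $O(\Lambda(Q+E_L|\mathcal A|)/\eta^2)$ auctions at this level.

If (4) fails, then (11) and $\rho\le\kappa$ imply $\rho(D+\mu)^\beta>\eta$. At most $2Q(\rho/\eta)^{1/\beta}$ points satisfy this. Direct measurements therefore cost $O(\Lambda Q(1+(\rho/\eta)^{1/\beta})/\eta^2)$.

There are $L$ levels and at most $K=O(A\log(1/\Delta))$ blocks, and Stage 1 uses $O(KL)$ direct measurements. Summing proves the proposition. ∎

### A.6 Proof of Theorem 1

(a) Take the full grid with spacing in $(\varepsilon/6,\varepsilon/3]$. By (7), it contains a reserve with gap at most $\varepsilon/3$. Run **MAS** with accuracy $\varepsilon/3$ and output a maximizer of $\hat f$.

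(b) Start from the full grid with spacing $\Theta(T^{-1/2})$, and put

$$\varepsilon_*=T^{-1/2}+(\rho^{1/\beta}/T)^{\beta/(2\beta+1)}.$$

For each $\varepsilon_i=2^{-i}\ge\varepsilon_*$ with $i\ge1$, run **MAS** on the current set with accuracy $\varepsilon_i$ and $\delta=T^{-2}$. Keep the retained reserves whose estimates are within $2\varepsilon_i$ of the largest. After these phases, play any survivor. Stop whenever the horizon is reached.

Outside an event that contributes $O(1)$ regret, a grid maximizer always survives. Each reserve used in phase $i$ then has gap $O(\varepsilon_i)$, and the final survivors have gap $O(\varepsilon_*)$. By Proposition 1, the regret is

$$\sum_i\tilde O\big(\varepsilon_i^{-1}+\rho^{1/\beta}\varepsilon_i^{-1-1/\beta}+\sqrt T\big)+O(T\varepsilon_*)=\tilde O(T\varepsilon_*).\qquad∎$$

## B Proofs of the Lower Bounds

### B.1 A Base Model

Take two bidders with independent uniform quantiles. We write all curves in the individual quantile $q=\sqrt x$, and put $q_r=\sqrt{x_r}$. Risk-neutral bids satisfy $qB_r'=v-B_r$, so

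$$qB_r(q)=rq_r+\int_{q_r}^qv,\qquad f(r)=2rq_r(1-q_r)+2\int_{q_r}^1(1-q)v(q)\,dq. \tag{15}$$

The base model has $v(q)=\min\{1,1/(2(1-q))\}$. Substitution gives $f(r)=3/4$ for every $r$.

For $q\ge1/2$, the surplus $q(1-B_r(q))$ is a constant $s(r)$. As $r$ varies, $s(r)$ takes every value in $[0,s_{\max}]$, where $s_{\max}=(1-\ln2)/2>0.15$.

**Lemma 6.** *Let two monotone bid functions $B,\tilde B$ agree outside the interior of an interval $I$. Suppose that on $I$ they are smooth and satisfy*

$$B'\ge\sigma>0,\qquad |B''|\le C\sigma/|I|,\qquad |\tilde B'-B'|\le\theta\sigma,$$

*with $\theta$ sufficiently small. Then the Kullback–Leibler divergence between the laws of the bid pairs is $O(\theta^2|I|)$ in either direction.*

*Proof.* The map $\tau=B^{-1}\circ\tilde B$ is a bijection of $I$ with $|\tau(q)-q|\le\theta|I|$. Hence $\tau'(q)=\tilde B'(q)/B'(\tau(q))=1+O(\theta)$. The likelihood ratio for one bid is $1+O(\theta)$ on a set of probability $|I|$ and equals $1$ elsewhere. Bound the divergence by the $\chi^2$ divergence and add over the two bids. ∎

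### B.2 Proof of Theorem 2

Fix a nonzero smooth $\varphi\ge0$ supported inside $I=[0.6,0.9]$, and put $a=C\varepsilon$ for a large $C$. For a smooth $g$ with $g(0)=0$, keep the base values and set

$$\psi=\tfrac12\big[v-b+a\varphi'(q)\,g(q(1-b))\big].$$

The perturbed surplus $\tilde s(q)=q(1-\tilde B_r(q))$ satisfies $\tilde s'=-a\varphi'g(\tilde s)$ for $q\ge1/2$. It is therefore the flow of $-g$, run for time $a\varphi(q)$ from $s(r)$. Bids are unchanged outside $I$, and revenue changes by

$$2\int_I\big(s(r)-\tilde s(q)\big)\,dq. \tag{16}$$

On $I$, the base bid is $1-s(r)/q$. In both constructions below, Lemma 6 applies with $\sigma=s(r)$ and $\theta=O(a)$ whenever bids change. Each auction thus has divergence $O(a^2)$ from the base model.

**The term $\varepsilon^{-2}$** Take $g(s)=s$ and $g(s)=-s$. These give the equilibria under linear utility and the weightings $w(P)=Pe^{\pm a\varphi(P)}$. Both lie in $\mathcal M(\beta,3,0)$ for small $a$.

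By (16), their revenues are $3/4+c_+as(r)$ and $3/4-c_-as(r)$, with $c_\pm\ge c$. No reserve is $\varepsilon$-optimal for both. Success with budget $T$ forces their transcript laws to have total variation distance at least $1/3$. By Pinsker's inequality, each is within $O(a\sqrt T)$ of the base law. Hence $T\ge c\varepsilon^{-2}$.

**The curvature term** Put $h=C'(a/\rho)^{1/\beta}$ for a large $C'$. If $\rho=0$ or $h>1/100$, the preceding bound suffices.

Otherwise choose $M\ge\max(3,c/h)$ centers $s_k\in[0.05,0.1]$, spaced $2h$ apart. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-1/2,1/2]$. Model $k$ uses $g(s)=\chi((s-s_k)/h)$.

The $j$th derivative of the perturbation in $b$ is $O(ah^{-j})$. This is at most $\rho$ for $2\le j\le\beta$, and it tends to zero with $\varepsilon$ for $j=1$. So (2) holds.

These models are also equilibria. Let a bidder of value $1$ score a win probability $P$ and bid $b$ by the flow of $g$, run for time $a\varphi(P)$ from $P(1-b)$. Her score is $s(r)$ throughout her bid support, and her other deviations score as in the base model. Bidders with lower values remain risk neutral. Bids on $I$ only rise, so none of their deviations improves.

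In model $k$, reserves with $|s(r)-s_k|\ge h$ behave exactly as in the base model. A reserve with $s(r)=s_k$ gains $2a\int\varphi>\varepsilon$. Success therefore requires an output in the strip $|s(r)-s_k|<h$.

The strips are disjoint. By the chain rule, the divergences from the base transcript to the $M$ alternatives sum to $O(Ta^2)$. Pinsker's and Jensen's inequalities give

$$\frac23\le\frac1M+C\sqrt{Ta^2/M}.$$

Hence $T\ge cM/a^2\ge c\rho^{1/\beta}\varepsilon^{-2-1/\beta}$. The pool is the union of the two constructions.

**Regret** Suppose a strategy has regret at most $R$ throughout the class. By Markov's inequality, a uniformly chosen played reserve succeeds with $\varepsilon=3R/T$. Either $R\ge cT$, or the sample bound applies. Rearranging gives the claim. ∎

### B.3 Proof of Theorem 3

Put $a=C\varepsilon$, and place $M=\lfloor0.2/a\rfloor$ disjoint intervals $I_k=(t_k,t_k+a)$ in $[0.2,0.4]$. Fix a nonzero smooth $\zeta$ supported in $(0,1)$, with $\int\zeta=0$ and $|\zeta'|\le1/4$. Model $k$ is risk neutral with values

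$$v_k(q)=v(q)+a\,\zeta((q-t_k)/a).$$

This function is monotone because $v'\ge1/2$ on $I_k$. By (15), revenue at cutoff quantile $q$ is

$$3/4+2q(1-q)\,a\,\zeta((q-t_k)/a)+O(a^2).$$

Success therefore requires an output in $v(I_k)$, and these sets are disjoint.

Let $d_k(r)$ be the distance from the base cutoff $q_r$ to $I_k$. If $q_r$ is to the right of $I_k$, bids are unchanged. If it is to the left, bids change only on $I_k$, because $\int\zeta=0$. On that interval,

$$B_r'(q)=q^{-2}\int_{q_r}^qt\,v'(t)\,dt\ge c\,d_k(r),\qquad |B_r''|\le C,\qquad |\tilde B_r'-B_r'|\le Ca.$$

Lemma 6 bounds the divergence by $Ca^3/d_k(r)^2$ whenever $d_k(r)/a$ exceeds a large constant.

Set $d_*=c_1/m$ for a small constant $c_1$. The assumption $m\le c/\varepsilon$ makes $d_*/a$ large. For each $k$, stop the strategy just before it first uses a reserve with $d_k(r)<d_*$. Let $\mathcal E_k$ be the event that it is stopped or outputs a reserve in $v(I_k)$. Under model $k$, this event has probability at least $2/3$.

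Each reserve triggers stopping for an $O(d_*)$ fraction of the indices. Under the base model, the average probability of $\mathcal E_k$ is thus at most $Cmd_*+1/M\le1/3$.

For every reserve $r$,

$$\frac1M\sum_{k:\,d_k(r)\ge d_*}\frac{a^3}{d_k(r)^2}\le\frac{Ca^3}{d_*}.$$

By the chain rule, the average divergence from the stopped base transcript to the stopped transcript of model $k$ is $O(Ta^3/d_*)$. Pinsker's inequality requires this to be at least a constant. Hence $T\ge cd_*/a^3\ge c/(m\varepsilon^3)$. ∎
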